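\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lw}{lw}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\begin{document}
\title{Unique Minimal Liftings for Simplices of Large Lattice Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplices in $\R^n$ for which Basu, Cornu\'ejols and K\"oppe proved that the minimal lifting is unique have lattice width at most $n$. For every $n\ge3$, we construct a maximal lattice-free simplex with a unique minimal lifting whose lattice width exceeds both $n$ and $\frac{1+\sqrt2}{2}\,n-1$. The construction rests on a characterization of unique lifting for the maximal lattice-free simplices that are given by a Leontief system: the lifting is unique if and only if the digraph of the system has a set of arcs meeting every directed cycle exactly once. We also show that, for large $n$, width $(2-\varepsilon)n$ is possible if the lifting region is allowed to miss an exponentially small fraction of the torus. The constant $2$ is best possible for Leontief simplices.
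\end{abstract}

\section{Introduction}

Let $B\subset\R^n$ be a maximal lattice-free polytope, that is, a full-dimensional polytope with no integer point in its interior and with an integer point in the relative interior of each facet \cite{Lo}. For $f\in\intr(B)$, write $B=\{x \mid a^i\cdot(x-f)\le1,\ i\in I\}$ with one inequality per facet, and let $\psi(r)=\max_{i\in I}a^i\cdot r$. A \emph{lifting} of $\psi$ is a function $\pi$ such that $\sum_r\psi(r)s_r+\sum_r\pi(r)y_r\ge1$ holds for all finitely supported solutions of
\[
f+\sum_{r\in\R^n} r s_r+\sum_{r\in\R^n} r y_r\in\Z^n,\qquad s_r\in\R_+,\quad y_r\in\Z_+ .
\]
The strongest cuts come from the pointwise minimal liftings. If there is only one, it is given by the formula $\pi(r)=\min_{z\in\Z^n}\psi(r+z)$.

Uniqueness is a covering property. Let $C_i=\{r\mid \psi(r)=a^i\cdot r\}$. The \emph{lifting region} $R(f)$ is the union of the sets $(f+C_i)\cap(z-C_i)$, where $i\in I$ and $z$ is an integer point on facet $i$. Extending work of Dey and Wolsey \cite{DW}, Basu, Camp\^elo, Conforti, Cornu\'ejols and Zambelli \cite{BCCCZ} proved that the minimal lifting is unique if and only if $R(f)+\Z^n=\R^n$. Basu, Cornu\'ejols and K\"oppe \cite{BCK} showed for simplicial $B$ that the volume $\vol_{\T^n}(R(f)/\Z^n)$ in the torus $\T^n=\R^n/\Z^n$ is affine in $f$, and deduced that uniqueness does not depend on $f$. Averkov and Basu \cite{AB} extended both statements to all $B$. We may therefore say that $B$ \emph{has a unique lifting}.

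Using the Minkowski--Haj\'os theorem, \cite{BCK} also shows that a simplex with a unique lifting and with exactly one integer point in the relative interior of each facet is unimodularly equivalent to $\conv\{0,ne^1,\dots,ne^n\}$. A second theorem there treats certain pyramids over this simplex. How much of this rigidity remains without the hypotheses on the integer points? A natural measure is the \emph{lattice width}
\[
\lw(B)=\min_{h\in\Z^n\setminus\{0\}}\Bigl(\max_{x\in B}h\cdot x-\min_{x\in B}h\cdot x\Bigr).
\]
The simplex above has width $n$. More generally, so does at most every polytope built from intervals by the coproduct construction of \cite{AB,BP}, because the width of a coproduct is at most the sum of the widths of its factors (see Section~\ref{sec:integral}). By \cite{AB}, this covers the simplices of \cite{BCK}, all other examples known before \cite{AB}, and all polygons with a unique lifting. We are not aware of any earlier example with a unique lifting and width larger than $n$.

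\subsubsection*{Our Results}

Such examples exist in every dimension $n\ge3$. Throughout, a point $x\in\R^n$ has the additional coordinate $x_0=0$. For $0<q<1$, let $\Delta_{n,q}\subset\R^n$ be defined by
\begin{equation}\label{eq:example}
x_j-(1-q)x_{j-1}-qx_{j-2}\ \ge\ b_j,\qquad j=0,\dots,n,
\end{equation}
where indices are taken modulo $n+1$, and $b_0=0$, $b_1=q-1$, $b_2=\dots=b_n=-1$. Put
\[
\omega_n=\frac{n-1+\sqrt{2n^2+2}}{2}.
\]

\begin{theorem}\label{thm:wide}
For odd $n\ge3$ and $0<q<1$, the set $\Delta_{n,q}$ is a maximal lattice-free simplex with a unique lifting, and
\[
\lw(\Delta_{n,q})\ge (n-q)\,\frac{1+q}{1+q^2}.
\]
For a suitable $q$ the right-hand side equals $\omega_n$. For even $n\ge4$ there is a maximal lattice-free simplex in $\R^n$ with a unique lifting and lattice width at least $\omega_{n-1}+1$.
\end{theorem}

Both $\omega_n$ and $\omega_{n-1}+1$ exceed $n$ and $\frac{1+\sqrt2}2n-1$, where $\frac{1+\sqrt2}2=1.207\ldots$. The first case is a tetrahedron of width at least $1+\sqrt5$. Under the hypothesis of one integer point inside each facet, \cite{BCK} shows that a unique lifting forces integral vertices. Imposing integral vertices does not restore the bound $n$.

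\begin{cor}\label{cor:integral}
Let $\alpha<\frac{1+\sqrt2}2$. For all sufficiently large $n$ there is a maximal lattice-free simplex in $\R^n$ with integral vertices, a unique lifting, and lattice width at least $\alpha n$.
\end{cor}

To prove uniqueness, we decide the question for a whole class of simplices. Let $V=\{0,\dots,n\}$. We call a simplex in $\R^n$ a \emph{Leontief simplex} if it is given by inequalities
\begin{equation}\label{eq:leontief}
\sum_{i\in V\setminus\{j\}}c_{ij}(x_j-x_i)\ \ge\ b_j\quad(j\in V),\qquad\text{with all } c_{ij}\ge0 .
\end{equation}
This is the sign pattern of the Leontief matrices studied by Scarf \cite{Sc}. The \emph{digraph} of the system has vertex set $V$ and an arc $ij$ whenever $c_{ij}>0$. For $\conv\{0,ne^1,\dots,ne^n\}$ it is a star with arcs in both directions. A digraph is \emph{weightable} if some set of arcs contains exactly one arc of every directed cycle. Berger, Carter and Seymour \cite{BCS} determined the structure of these digraphs and gave a polynomial-time recognition algorithm. (Their definition is equivalent to this one by \cite[4.1]{BCS}.)

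\begin{theorem}\label{thm:criterion}
A maximal lattice-free Leontief simplex has a unique lifting if and only if its digraph is weightable.
\end{theorem}

Thus, for a maximal lattice-free simplex given in the form \eqref{eq:leontief}, uniqueness depends only on which coefficients vanish, and it can be tested in polynomial time. There is no assumption on the number of integer points on the facets.

Without any condition on liftings, Mayrhofer, Schade and Weltge \cite{MSW} constructed lattice-free simplices of width $2n-O(\sqrt n)$, improving the ratio $1.138$ of Codenotti and Santos \cite{CS}. A recent preprint \cite{Flat}, which we do not use, announces a linear upper bound for all lattice-free convex bodies. Our last theorem shows that the ratio $2$ is compatible with a lifting region that covers almost everything.

\begin{theorem}\label{thm:almost}
\emph{(a)} For every $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $n$, some maximal lattice-free Leontief simplex $\Delta\subset\R^n$ satisfies $\lw(\Delta)\ge(2-\varepsilon)n$ and
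\[
\vol_{\T^n}(R(f)/\Z^n)\ \ge\ 1-e^{-\gamma n}\qquad\text{for all } f\in\intr(\Delta).
\]
\emph{(b)} Every lattice-free Leontief simplex in $\R^n$ has lattice width less than $2n$.
\end{theorem}

The simplices of Theorem~\ref{thm:wide} are Leontief simplices. Within this class, the best asymptotic ratio of width to dimension for a unique lifting therefore lies between $\frac{1+\sqrt2}2$ and $2$. We do not determine it.

Theorem~\ref{thm:criterion} is proved in Section~\ref{sec:leontief}, Theorem~\ref{thm:wide} and Corollary~\ref{cor:integral} in Section~\ref{sec:wide}, and Theorem~\ref{thm:almost} in Section~\ref{sec:almost}.

\section{Lifting Regions for Leontief Simplices}\label{sec:leontief}

We first restate the covering criterion of \cite{BCCCZ} without reference to $f$. A \emph{homothet} of $B$ is a set $p+tB$ with $p\in\R^n$ and $t>0$.

\begin{lemma}\label{lem:homothet}
A maximal lattice-free polytope $B$ has a unique lifting if and only if every lattice-free homothet of $B$ is contained in $B+z$ for some $z\in\Z^n$.
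\end{lemma}

\begin{proof}
Fix $f\in\intr(B)$ and let $\beta(p)=\min_{z\in\Z^n}\psi(z-p)$. We claim that
\begin{equation}\label{eq:R}
R(f)=\{p\mid \psi(p-f)+\beta(p)\le1\}.
\end{equation}
If $p\in(f+C_i)\cap(z-C_i)$ with $z$ on facet $i$, then $\psi(p-f)+\psi(z-p)=a^i\cdot(z-f)=1$. Conversely, let $\psi(p-f)+\psi(z-p)\le1$ with $z\in\Z^n$. Subadditivity gives $z\in B$, so $z$ lies on some facet $i$. Then $a^i\cdot(p-f)+a^i\cdot(z-p)=1$, which forces $p-f\in C_i$ and $z-p\in C_i$. This proves \eqref{eq:R}.

The homothets of $B$ are the sets $H(p,t)=p+t(B-f)$. Such a set is lattice-free if and only if $t\le\beta(p)$. Since each $a^i$ has maximum $1$ on $B-f$, we have $H(p,t)\subseteq B+z$ if and only if $\psi(p-z-f)+t\le1$. As $\beta$ is $\Z^n$-periodic, \eqref{eq:R} shows that the condition of the lemma holds if and only if $R(f)+\Z^n$ contains every $p$ with $\beta(p)>0$. These are the points outside $\Z^n$, and $R(f)+\Z^n$ is closed.
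\end{proof}

Now consider a simplex \eqref{eq:leontief} with digraph $D=(V,E)$. The facet normals of a simplex have a positive linear dependence. We may therefore scale the inequalities so that their left-hand sides sum to zero. This says that $c$ is a \emph{circulation}: $\sum_ic_{ij}=\sum_ic_{ji}$ for all $j$. Moreover, $D$ is strongly connected. Indeed, if no arc entered a nonempty proper subset $U$ of $V$, the indicator vector $\mathbf 1_{V\setminus U}$ would give a recession direction. (Only differences of coordinates occur, so we identify vectors in $\R^V$ that differ by a constant.)

Conversely, fix any strongly connected digraph $D$ on $V$ and a circulation $c$ that is positive exactly on its arcs. Define
\[
(Lx)_j=\sum_ic_{ij}(x_j-x_i)\quad(j\in V),\qquad L_0x=\bigl((Lx)_1,\dots,(Lx)_n\bigr).
\]
If $Lx=0$, then no arc enters the set on which $x$ is maximal, so $x$ is constant. Hence $L$ maps $\R^n$ bijectively onto $\{y\in\R^V\mid\sum_jy_j=0\}$, and $L_0$ is invertible. It follows that the sets $\{x\mid Lx\ge y\}$ with $\sum_jy_j<0$ are simplices, and that they are exactly the homothets of any one of them.

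We next find the maximal lattice-free members of this family. The method is Dhar's burning algorithm \cite{Dh}. Related descriptions of Laplacian lattices in terms of vertex orders appear in \cite{AM,AsB}. For $W\subseteq V$, write $c(W,j)=\sum_{i\in W}c_{ij}$.

\begin{lemma}\label{lem:burn}
For every $y\in\R^V$ there is $x\in\Z^n$ such that $\xi=Lx-y$ has the following properties: $\xi_j>0$ for all $j\ne0$, and every nonempty $U\subseteq V\setminus\{0\}$ contains a vertex $j$ with $\xi_j\le c(V\setminus U,j)$.
\end{lemma}

\begin{proof}
Let $X$ be the set of $x\in\Z^n$ with $(Lx)_j>y_j$ for all $j\neq0$. These inequalities define a translate of an open full-dimensional cone, so $X\ne\emptyset$. Let $x^*$ be its apex. For $x\in X$ and $j\ne0$ we have $(L(x-x^*))_j>0$, so $x-x^*$ does not attain its minimum over $V$ at $j$. Hence $x\ge x^*$, and we can choose $x\in X$ with smallest coordinate sum.

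Subtracting $\mathbf 1_U$ from $x$ lowers $(Lx)_j$ by $c(V\setminus U,j)$ for $j\in U$, and does not lower it for $j\notin U$. Since $x-\mathbf 1_U\notin X$, the lemma follows.
\end{proof}

From now on, cycles and paths are directed and simple. For $w\in\Z^E$ put
\begin{equation}\label{eq:ell}
\ell_j(x)=\sum_{i:\,ij\in E}c_{ij}\,(x_j-x_i+1-w_{ij}),\qquad
\Delta_w=\{x\mid\ell_j(x)\ge0\ \ \forall j\in V\}.
\end{equation}
The sum $\sum_j\ell_j(x)$ is the constant $s(w)=\sum_{e\in E}c_e(1-w_e)$. Decreasing $w$ enlarges $\Delta_w$, and for $z\in\Z^n$
\begin{equation}\label{eq:shift}
\Delta_w+z=\Delta_{w+\partial z},\qquad\text{where }(\partial z)_{ij}=z_j-z_i .
\end{equation}
Adding $\partial z$ does not change the weight $w(C)=\sum_{e\in C}w_e$ of a cycle $C$.

Call $w$ \emph{admissible} if $w(C)\ge1$ for every cycle $C$. Adapting the terminology of Bessy and Thomass\'e \cite{BT}, call an admissible $w$ \emph{coherent} if every arc lies on a cycle of weight $1$. Any admissible $w$ can be decreased to a coherent one: take the arcs in turn, and lower each weight as far as admissibility allows.

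\begin{lemma}\label{lem:holes}
\emph{(a)} Every lattice-free simplex $\{x\mid Lx\ge y\}$ is contained in $\Delta_w$ for some coherent $w$.

\emph{(b)} If $w$ is coherent, then $\Delta_w$ is a maximal lattice-free simplex and $s(w)<\sum_{e\in E}c_e$.

\emph{(c)} If $w$ and $w'$ are coherent and $\Delta_w=\Delta_{w'}$, then $w=w'$.
\end{lemma}

\begin{proof}
(a) Take $x$ and $\xi$ from Lemma~\ref{lem:burn}. Since $x$ is not in the interior of the simplex, $\xi_0\le0$. List the vertices of $D$, starting with $0$, by repeatedly applying Lemma~\ref{lem:burn} to the set $U$ of unlisted vertices. Let $w'_{ij}=1$ if $j$ is listed before $i$, and $w'_{ij}=0$ otherwise. Then $w'$ is admissible and $\xi_j\le\sum_ic_{ij}(1-w'_{ij})$ for all $j\in V$. If $Lp\ge y$, then $L(p-x)\ge-\xi$, so $p-x\in\Delta_{w'}$. Hence the simplex lies in $\Delta_{w'+\partial x}$. Now decrease $w'+\partial x$ to a coherent $w$.

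(b) For an integer point $x$, \eqref{eq:ell} gives
\begin{equation}\label{eq:arc}
\ell_j(x)>0\quad\Longrightarrow\quad x_j-x_i\ge w_{ij}\ \text{ for some arc } ij .
\end{equation}
If all $\ell_j(x)$ were positive, these arcs would contain a cycle of weight at most $0$. So $\Delta_w$ is lattice-free.

Fix $r\in V$ and let $x_j=\dist(r,j)$, the least weight of a path from $r$ to $j$. The integers $\bar w_{ij}=w_{ij}+x_i-x_j$ are nonnegative. Every arc lies on a cycle along which they sum to $1$, so $\bar w\in\{0,1\}^E$. The last arc of a shortest path to $j\ne r$ has $\bar w=0$. Every arc entering $r$ has $\bar w=1$, by admissibility. Since $\ell_j(x)=\sum_ic_{ij}(1-\bar w_{ij})$, we obtain $\ell_r(x)=0$ and $\ell_j(x)>0$ for $j\ne r$, and also $0<s(w)<\sum_ec_e$. Thus $\Delta_w$ is a simplex with an integer point in the relative interior of each facet.

(c) Let $x$ be any integer point in the relative interior of the facet $\ell_r=0$. Following the arcs of \eqref{eq:arc} backwards from $j$, we cannot close a cycle, so we reach $r$. Hence $x_j-x_r\ge\dist(r,j)$, with equality for the point constructed in (b). So the simplex determines all distances. Finally, $w_{ij}=\dist(i,j)$ for every arc $ij$. Otherwise, replacing $ij$ by a shortest path in a cycle of weight $1$ would give a nonempty closed walk of weight at most $0$.
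\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $\Delta$ be a maximal lattice-free Leontief simplex. By Lemma~\ref{lem:holes}, $\Delta=\Delta_w$ with $w$ coherent.

Suppose that $D$ is weightable, and let $w^0\in\{0,1\}^E$ give weight $1$ to every cycle. Then $w^0$ is coherent. If $w'$ is admissible, then $w'-w^0$ has no negative cycle, so shortest path distances give an integer vector $z$ with $\partial z\le w'-w^0$. By \eqref{eq:shift}, $\Delta_{w'}\subseteq\Delta_{w^0}+z$. With Lemma~\ref{lem:holes}(a), this shows that every lattice-free homothet of $\Delta$ lies in an integer translate of $\Delta_{w^0}$. By maximality, $\Delta$ is itself such a translate. Lemma~\ref{lem:homothet} now shows that $\Delta$ has a unique lifting.

Conversely, suppose that $\Delta$ has a unique lifting, and let $C$ be a cycle. Order $V$ so that exactly one arc of $C$ goes backwards. The indicator vector of the backward arcs is admissible. Decrease it to a coherent $w'$; then $w'(C)=1$. By Lemma~\ref{lem:homothet}, $\Delta_{w'}\subseteq\Delta_w+z$ for some $z\in\Z^n$, and equality holds because $\Delta_{w'}$ is maximal. Lemma~\ref{lem:holes}(c) gives $w'=w+\partial z$, so $w(C)=1$. This holds for every $C$. The vector $\bar w\in\{0,1\}^E$ from the proof of Lemma~\ref{lem:holes}(b) has the same cycle weights as $w$, so $D$ is weightable.
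\end{proof}

There is an algebraic parallel, which suggested these arguments. Scarf and Shallcross \cite{SS} related maximal lattice-free simplices to the Frobenius problem, and the condition in Lemma~\ref{lem:homothet} is the analogue of symmetry for a numerical semigroup. For $n=3$, the system \eqref{eq:example} has the pattern of Bresinsky's relations for symmetric semigroups with four generators \cite{Br}. Gorenstein ideals arising from digraphs are constructed in \cite{PPW}.

\section{Simplices with a unique lifting and lattice width larger than $n$}\label{sec:wide}

We first compute the width of $\Delta_w$. A nonzero integer linear function on $\R^n$ has the form $h\cdot x$ with $h\in\Z^V\setminus\{0\}$ and $\sum_ih_i=0$. The vectors with coordinate sum zero are exactly those of the form $L^{\top}g$, where $(L^\top g)_i=\sum_jc_{ij}(g_i-g_j)$. If $h=L^\top g$, then $h\cdot x$ differs from $\sum_jg_j\ell_j(x)$ by a constant. The latter function takes the values $s(w)g_j$ at the vertices of $\Delta_w$. With $\osc(g)=\max_jg_j-\min_jg_j$, we obtain
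\begin{equation}\label{eq:width}
\lw(\Delta_w)=s(w)\cdot\min\{\osc(g)\mid L^\top g\in\Z^V\setminus\{0\}\}.
\end{equation}

We apply this to circulant digraphs. Let $k\le n$, let $p_1,\dots,p_k>0$ sum to $1$, and put $m=\sum_ttp_t$. Take the arcs from $i$ to $i+t$ modulo $n+1$, with $c_{i,i+t}=p_t$, for $t=1,\dots,k$. For $i,j\in\{0,\dots,n\}$, say that the arc $ij$ \emph{wraps} if $j<i$. Let $w$ be the indicator vector of the wrapping arcs. Then $w(C)$ is the number of times that $C$ winds around the circle. Each arc extends, by steps of length $1$, to a cycle that winds once, so $w$ is coherent. We call $\Delta_w$ the \emph{circulant simplex} of $(p_1,\dots,p_k)$. Exactly $t$ arcs of step $t$ wrap, so
\begin{equation}\label{eq:size}
s(w)=n+1-m .
\end{equation}

After reversing the cyclic order of the indices of $g$, the condition in \eqref{eq:width} says that the numbers
\begin{equation}\label{eq:h}
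h_i=g_i-\sum_{t=1}^kp_t\,g_{i-t}
\end{equation}
are integers, not all zero. They sum to zero and satisfy $|h_i|\le\osc(g)$. So if $\osc(g)<2$, we can rotate the indices to obtain
\begin{equation}\label{eq:normal}
h_0=1,\qquad h_j=-1,\qquad h_i=0\ \text{ for }0<i<j,
\end{equation}
for some $j\ge1$.

\subsection{Proof of Theorem~\ref{thm:wide}}

Let $n\ge3$ be odd. The set $\Delta_{n,q}$ is the circulant simplex of $(1-q,q)$. It is maximal lattice-free by Lemma~\ref{lem:holes}, and $s(w)=n-q$ by \eqref{eq:size}.

\begin{claim}
Every cycle winds exactly once.
\end{claim}

\begin{proof}
A cycle with only steps of length $2$ winds once, since $n+1$ is even. Any other cycle contains an arc from some $i$ to $i+1$. Follow it from $i+1$ around the circle. It cannot jump over both $i$ and $i+1$, and it can enter $i+1$ only from $i$. Hence it closes after one turn.
\end{proof}

By Theorem~\ref{thm:criterion}, $\Delta_{n,q}$ has a unique lifting. Let $\kappa=(1+q)/(1+q^2)$, and note that $\kappa<2$.

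\begin{claim}\label{claim:osc}
If the numbers \eqref{eq:h} are integers, not all zero, then $\osc(g)\ge\kappa$.
\end{claim}

\begin{proof}
We may assume \eqref{eq:normal}. With $\sigma_i=g_i-g_{i-1}$, equation \eqref{eq:h} reads $h_i=\sigma_i+q\sigma_{i-1}$. Put $\theta=\sigma_0$, so that $\sigma_{-1}=(1-\theta)/q$. If $\theta\le1/(1+q^2)$, then
\[
g_0-g_{-2}=\theta+\frac{1-\theta}q\ \ge\ \frac1{1+q^2}+\frac q{1+q^2}=\kappa,
\]
because $\theta+(1-\theta)/q$ decreases in $\theta$. Suppose now that $\theta>1/(1+q^2)$. We have $\sigma_i=(-q)^i\theta$ for $0<i<j$ and $\sigma_j=(-q)^j\theta-1$. Therefore
\[
g_0-g_j=1+\theta\,(q-q^2+\dots\pm q^j)\ \ge\ 1+\frac{q-q^2}{1+q^2}=\kappa. \qedhere
\]
\end{proof}

By \eqref{eq:width}, $\lw(\Delta_{n,q})\ge(n-q)\kappa$. The equation $(n-q)\kappa=\omega_n$ is equivalent to
\[
(\omega_n+1)q^2-(n-1)q+(\omega_n-n)=0 .
\]
Since $4(\omega_n+1)(\omega_n-n)=2n^2+2-(n+1)^2=(n-1)^2$, it has the double root $q=(n-1)/(2\omega_n+2)$, which lies in $(0,1)$.

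Finally, let $n\ge4$ be even. Start from the digraph of $\Delta_{n-1,q}$, with $q$ chosen so that $(n-1-q)\kappa=\omega_{n-1}$. Add a vertex $n$ and two arcs with $c_{0n}=c_{n0}=1/\kappa$, $w_{0n}=0$ and $w_{n0}=1$. Every cycle still has weight $1$, so the new simplex is maximal lattice-free and has a unique lifting. The value $s(w)$ has increased by $1/\kappa$. Let $L^\top g$ be integral and nonzero. Its last entry is $(g_n-g_0)/\kappa$. If this entry is nonzero, then $\osc(g)\ge\kappa$. If it is zero, the new arcs contribute nothing, and Claim~\ref{claim:osc} gives the same bound. By \eqref{eq:width}, the width is at least $\omega_{n-1}+1$. \qed

\subsection{Simplices with integral vertices}\label{sec:integral}

We use the following result of Averkov and Basu \cite[Theorem 5.3]{AB}. Let $B_1\subset\R^{n_1}$ and $B_2\subset\R^{n_2}$ be maximal lattice-free polytopes with a unique lifting, let $o_i\in B_i$ (boundary points are allowed), and let $0<\mu<1$. Then the \emph{coproduct}
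\[
(o_1,o_2)+\conv\Bigl(\tfrac1\mu(B_1-o_1)\times\{0\}\ \cup\ \{0\}\times\tfrac1{1-\mu}(B_2-o_2)\Bigr)
\]
is maximal lattice-free and has a unique lifting. Up to translation, each scaled factor is both a section and a coordinate projection of the coproduct. Its lattice width is therefore $\min\{\lw(B_1)/\mu,\ \lw(B_2)/(1-\mu)\}$, which is at most $\lw(B_1)+\lw(B_2)$. The idea of clearing denominators by taking many factors is due to Codenotti and Santos \cite{CS}.

\begin{proof}[Proof of Corollary~\ref{cor:integral}]
For $q=\sqrt2-1$ we have $\kappa=\frac{1+\sqrt2}2$. Choose a rational $q$ with $\kappa>\alpha$, and an odd $d$ so large that $M=\lfloor(d-q)\kappa\rfloor$ satisfies $M\ge2$ and $M>\alpha(d+1)$. The simplex $\Delta_{d,q}$ is rational and contains $0$. Its coproduct with $[0,1]$, for $o_1=0$, $o_2=0$ and $\mu=1-1/M$, is a rational simplex of width $M$ with the integral vertex $Me^{d+1}$. Translate this vertex to the origin and call the result $P$. Let $K$ be a positive integer such that $KP$ is integral.

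For large $n$, let $\lambda$ be the largest multiple of $K$ such that $j=n-(\lambda-1)(d+1)$ is at least $M$. Place $\lambda-1$ copies of $P$ and one copy of $\conv\{0,je^1,\dots,je^j\}$ in complementary coordinate subspaces of $\R^n$. All of them have a unique lifting. Multiply each by $\lambda$ and take the convex hull. This is an iterated coproduct, with $\mu=\frac12,\frac23,\dots,\frac{\lambda-1}\lambda$, so it is maximal lattice-free and has a unique lifting. It is an integral simplex, because every factor has a vertex at the origin. Its width is $\lambda M$. Since $j$ is bounded, $\lambda M/n$ tends to $M/(d+1)>\alpha$.
\end{proof}

\section{Simplices whose lifting region covers almost everything}\label{sec:almost}

\subsection{Proof of Theorem~\ref{thm:almost}(a)}

We truncate the geometric coefficients used in \cite{MSW}. Assume $\varepsilon<1$, let $\delta=1-\varepsilon/4$, and put
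\[
p_t=(1-\delta)\delta^{t-1}\quad(1\le t<k),\qquad p_k=\delta^{k-1}.
\]
Then $p_t+\dots+p_k=\delta^{t-1}$, so $m=\sum_{t=1}^k\delta^{t-1}$. Fix $k$ so large that $1/m+4\delta^{k-1}\le\varepsilon/2$. For $n\ge k$, let $\Delta$ be the circulant simplex of $(p_1,\dots,p_k)$. It is maximal lattice-free by Lemma~\ref{lem:holes}.

We first bound the width. Suppose that $\osc(g)<2$ and that \eqref{eq:normal} holds. Compare the two averages
\[
A_i=\sum_{t=1}^kp_t\,g_{i-t},\qquad \Lambda_i=\frac1m\sum_{t=1}^k\delta^{t-1}g_{i-t}.
\]
Since $\delta^{t-1}/m\ge p_t$ for $t<k$, their coefficient vectors have total variation distance at most $p_k$. Hence $|A_i-\Lambda_i|\le2\delta^{k-1}$. Moreover, $m(\Lambda_{i+1}-\Lambda_i)=g_i-A_i=h_i$, so $\Lambda_j=\Lambda_0+1/m$. It follows that
\[
g_0-g_j=2+A_0-A_j\ \ge\ 2-\frac1m-4\delta^{k-1}\ \ge\ 2-\frac\varepsilon2 .
\]
By \eqref{eq:width} and \eqref{eq:size}, $\lw(\Delta)\ge(2-\varepsilon/2)(n+1-m)$. This is at least $(2-\varepsilon)n$ for large $n$.

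We now bound the volume. The region $R(f)$ is also defined for $f$ on the boundary of $\Delta$, and $\vol_{\T^n}(R(f)/\Z^n)$ is affine on all of $\Delta$ (see \cite[Section 2]{BCK} and \cite[Theorem 3.4]{AB}). So it suffices to treat the vertices. Rotating the indices by one changes $w$ by a vector of the form $\partial z$. By \eqref{eq:shift}, an affine unimodular symmetry of $\Delta$ therefore permutes the vertices cyclically, and we may take for $f$ the vertex opposite the facet $\ell_0=0$. Then $R(f)$ contains the parallelotope
\begin{equation}\label{eq:box}
\{p\mid 0\le\ell_j(p)\le\ell_j(z),\ j=1,\dots,n\}
\end{equation}
for every integer point $z$ of that facet.

Let $p\in\R^n$. Lemma~\ref{lem:burn} with $y=Lp$ gives $x\in\Z^n$ and $\xi=L(x-p)$. Taking $U=\{j\}$ shows that $0<\xi_j\le1$ for $j=1,\dots,n$. Put $\eta=\min_tp_t$.

\begin{claim}
If $\xi_j\le\eta$ for $k$ consecutive indices $j$ in $\{1,\dots,n\}$, then $p\in R(f)+\Z^n$.
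\end{claim}

\begin{proof}
Mark the vertex $0$. Then, for $j=1,\dots,n$ in turn, mark $j$ if
\begin{equation}\label{eq:mark}
\xi_j\le\sum_{i<j,\ i\text{ marked}}c_{ij}.
\end{equation}
Let $U$ be the set of vertices that remain unmarked.

We show that every $j\ge1$ receives an arc from a marked vertex $i<j$. If not, then $j>k$ and $j-k,\dots,j-1$ are unmarked. Since $\xi_j,\dots,\xi_n>0$, the vertices $j,\dots,n$ are unmarked as well. So all wrapping arcs start in $U$. For a vertex of $U$, the right-hand side of \eqref{eq:mark} is then the total weight that it receives from $V\setminus U$. As \eqref{eq:mark} fails at every vertex of $U$, this contradicts Lemma~\ref{lem:burn}.

Consequently every $j$ with $\xi_j\le\eta$ is marked, and so $k$ consecutive vertices are marked. For each later vertex in turn, the right-hand side of \eqref{eq:mark} equals $1$, so it is marked too. In particular, all wrapping arcs start at marked vertices.

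Let $z=\mathbf 1_U$, and consider the terms $z_j-z_i+1-w_{ij}$ of \eqref{eq:ell}. If $j$ is marked, the term is $1$ when $i<j$ and $i$ is marked, and it is $0$ otherwise. If $j\in U$, every term is at least $1$. Hence $\ell_0(z)=0$ and $\ell_j(z)\ge\xi_j>0$ for $j\ne0$. Since $\ell_j(p-x+z)=\ell_j(z)-\xi_j$, the point $p-x+z$ lies in \eqref{eq:box}.
\end{proof}

Let $\Xi\subseteq(0,1]^n$ be the set of vectors that do not have $k$ consecutive entries at most $\eta$. Considering $\lfloor n/k\rfloor$ disjoint blocks of indices gives $\vol(\Xi)\le(1-\eta^k)^{\lfloor n/k\rfloor}$. By the claim, every point outside $R(f)+\Z^n$ is congruent modulo $\Z^n$ to a point of $-L_0^{-1}\Xi$.

By the matrix-tree theorem, $\det L_0$ is the sum of $\prod_{e\in T}c_e$ over all spanning trees $T$ directed away from $0$. Counting only the trees without wrapping arcs, we get
\[
\det L_0\ \ge\ \prod_{j=1}^n\sum_{i<j}c_{ij}\ \ge\ \eta^k,
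\]
because the factors with $j\ge k$ equal $1$. Therefore
\[
1-\vol_{\T^n}(R(f)/\Z^n)\ \le\ \eta^{-k}\,(1-\eta^k)^{\lfloor n/k\rfloor}.
\]
The numbers $k$ and $\eta$ depend only on $\varepsilon$. With $\gamma=\eta^k/(2k)$, the right-hand side is at most $e^{-\gamma n}$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:almost}(b)}

The argument combines Foster's identity for effective resistances with the comparison of a Markov chain and its symmetrization (see \cite{DS}). We include both steps.

By Lemma~\ref{lem:holes}(a), it suffices to treat $\Delta_w$ with $w$ coherent. Since $c$ is a circulation,
\[
Q(g):=g\cdot L^\top g=\frac12\sum_{ij\in E}c_{ij}(g_i-g_j)^2 .
\]
This form is positive definite on $\R^n$, where $g_0=0$. Its matrix is $G=\frac12\sum_{ij}c_{ij}u_{ij}u_{ij}^\top$, where $u_{ij}\in\R^n$ is defined by $u_{ij}\cdot g=g_i-g_j$. Put $\rho_{ij}=u_{ij}^\top G^{-1}u_{ij}$. Then $\sum_{ij}c_{ij}\rho_{ij}=2\operatorname{tr}(G^{-1}G)=2n$, so some arc $ij$ satisfies $\rho_{ij}\le2n/\sum_ec_e$.

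Let $L^\top g=e^i-e^j$. If $g$ did not attain its maximum at $i$, no arc could leave the set of maximizers, which contradicts strong connectivity. In the same way, $g$ attains its minimum at $j$. Hence $\osc(g)=g_i-g_j=Q(g)$. The Cauchy--Schwarz inequality gives $(g_i-g_j)^2\le\rho_{ij}\,Q(g)$, so $\osc(g)\le\rho_{ij}$. By \eqref{eq:width} and Lemma~\ref{lem:holes}(b),
\[
\lw(\Delta_w)\ \le\ s(w)\,\frac{2n}{\sum_ec_e}\ <\ 2n .
\]
This completes the proof. \qed

\end{document}
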